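# THE COVERAGE COST OF RESET AND REPLAY IN ONLINE CONFORMAL RECALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online conformal trackers achieve long-run coverage because their state records past errors. Boundary-aware Conformal Recalibration (BaCR) rewrites this record: after each refit of its quantile estimates, it resets the tracker and replays recent observations under the new estimates. Its analysis controls this step only when refits are rare or barely move the state. We ask what replay guarantees when refits are frequent and arbitrary. For time-invariant families of recalibrations, we prove a pathwise coverage bound that depends on neither the refit rule nor its frequency, provided the issued level is raised by one tracker step. Suppose the recalibrated densities have nondecreasing ratios to a common reference, with values in $[1,\rho]$. Then an endpoint with target miss rate $a$ covers at least a fraction $(1-a)\rho^{-a}$ of the observations within reach, up to a term inversely proportional to the replay length. This constant is optimal and independent of the number of refitted parameters. We also determine the exact cost of switching arbitrarily among learning rates. Finally, coverage can be zero if the extra step is omitted, or if the refitted bias is not measured in units of the predicted spread.

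## 1 INTRODUCTION

Prediction intervals for nonstationary time series are often corrected at two speeds. A tracker adjusts a quantile level after every observation, as in Adaptive Conformal Inference (ACI) (Gibbs & Candès, 2021), while the quantile estimates are refitted periodically. After a refit, the tracker holds a correction learned for estimates that are no longer in use.

BaCR (Anonymous, 2026) resolves this mismatch by *reset and replay*. It discards the state and reruns the tracker on recent data as if the new estimates had been deployed. The resulting state records errors that were never made and omits errors that were.

This breaks the telescoping argument behind ACI. In BaCR's coverage decomposition, the state jumps are bounded either by their accumulated size or by a multiple of $1/(\eta P)$, where $\eta$ is the learning rate and $P$ the refit period. Neither bound need be small under frequent refitting.

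We therefore ask: *if the replay is long, how much coverage can refitting destroy?* With unlimited replay, refitting amounts to choosing among parallel trackers, one for each recalibration. Each is valid alone, but their misses may occur at different times. For $K$ trackers with target miss rate $a$, a union bound gives coverage $1-Ka$. It gives nothing for a continuous family such as BaCR's affine recalibrator.

We show that the cost is much smaller. Trackers driven by the same observations can miss at different times only after moving apart, and each disagreement brings them closer again. This paper makes three contributions:

- We prove a coverage bound for every score sequence and every refit rule. Under a monotone density-ratio condition, the miss rate is inflated by a factor of at most $1+\log\rho$, even for infinite-dimensional families.
- We construct matching sequences. They give the exact limiting worst case for a class of affine recalibrators and for every finite grid or interval of learning rates.
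- We identify two failures of unmodified reset and replay, each producing zero coverage from arbitrarily small refits.

## 2 RELATED WORK

**Online Conformal Prediction.** ACI and quantile tracking (Angelopoulos et al., 2023) control long-run coverage through a single state that is carried forward. Angelopoulos et al. (2024) allow changing step sizes $\eta_t$, with an error proportional to the total variation of $1/\eta_t$. Lai & Raskutti (2026) and Anonymous (2026) account for clipping at the ends of a finite quantile range. These analyses do not control a state that is frequently recomputed.

**Selection Among Trackers.** AgACI (Zaffran et al., 2022) and DtACI (Gibbs & Candès, 2024) combine trackers with different learning rates. The long-run guarantee for DtACI requires its aggregation parameters to tend to zero. Hegazy et al. (2025) preserve coverage for stable randomized selection among arbitrary predictors; for unrestricted selection, their correction becomes the union bound. We leave selection unrestricted and use the dependence that the tracker dynamics force on the candidates.

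**Proof Techniques.** Our soft tracker is the implicit update for the pinball loss, and its continuous-time interpretation is known (Kulis & Bartlett, 2010; Karampatziakis & Langford, 2011). Comparison with an extreme initial state is standard in monotone coupling (Propp & Wilson, 1996). Defining weights by a supremum over chains follows Rockafellar (1966). To our knowledge, the potential built from these weights and the resulting coverage constants are new.

## 3 PROBLEM SETUP

**Recalibration Families.** Fix one component and its upper endpoint, with target miss rate $a\in(0,1/2]$. For a two-sided $(1-\alpha)$-interval, take $a=\alpha/2$, treat the lower endpoint by reflection, and add the two miss rates. The scores $S_1,S_2,\ldots$ are arbitrary real numbers.

A recalibration $\theta\in\Theta$ is a continuously differentiable bijection
$$F_\theta:J_\theta=[l_\theta,r_\theta]\to I_\theta,\qquad f_\theta=F_\theta'>0.$$
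A level $x\in I_\theta$ covers $S$ if $S\le F_\theta^{-1}(x)$. The common reach of the family is $r=\inf_\theta r_\theta$. We assume that $l_\theta<r$ for every $\theta$ and that
$$D=\int\sup_{\theta}f_\theta(y)\mathbf 1\{l_\theta<y<r\}\,dy<\infty.$$
For a single recalibration, $D$ is the length of its level range.

**Affine Recalibration.** Suppose the estimated quantiles of the residual $R_t$ are $m_t+\sigma_tz(\tau)$. Here $m_t$ and $\sigma_t>0$ are arbitrary, and $z$ is the quantile function of a density $\varphi$ with median zero. Recalibrate them to
$$m_t+\sigma_t\big(sz(\tau)+b\big),\qquad \tau\in[q_{\rm in},q_{\max}],\tag{1}$$
where $s>0$ and $1/2\le q_{\rm in}<q_{\max}<1$. Then $S_t=(R_t-m_t)/\sigma_t$ and $f_{s,b}(y)=\varphi((y-b)/s)/s$. BaCR takes $q_{\rm in}=1/2$ and adds its bias without the factor $\sigma_t$. Its recalibrator therefore has the form of Eq. 1 when the bias is zero or $\sigma_t$ is constant.

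**Learning-rate Retuning.** For arbitrary time-varying, continuous and strictly increasing quantile estimates, let $S_t$ be the level at which the estimate equals $R_t$. If $R_t$ is out of range, use any value on the corresponding side of $[q_{\rm in},q_{\max}]$. The map $F_\gamma(y)=y/\gamma$ on this interval represents the tracker with learning rate $\gamma\eta$.

## 4 METHODOLOGY

**Overview.** We retain BaCR's reset and replay, but allow the replay length $n\le\infty$ to differ from the period $P$. The refit rule and the reset states are unrestricted.

**Trackers.** Write $\Pi_I$ for clipping to $I$. BaCR uses the *hard* update
$$x^+=\Pi_{I_\theta}\big[x+\eta\big(\mathbf 1\{S>F_\theta^{-1}(x)\}-a\big)\big].\tag{2}$$
The *soft* update has the same maximal speeds but stops on reaching the score:
$$\xi^+=\operatorname{med}\{\xi-\eta a,\ U,\ \xi+\eta(1-a)\},\qquad U=F_\theta(\Pi_{J_\theta}[S]).\tag{3}$$

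**Issued Levels.** We consider two variants. The *guarded* variant runs Eq. 2 unchanged and issues $\Pi_{I_\theta}[x+\eta]$. The *dithered* variant runs Eq. 3 and issues $\Pi_{I_\theta}[\xi+\eta(V_t-a)]$, with a fresh $V_t$ uniform on $[0,1]$.

Let $\mathrm{cov}_t$ be the coverage indicator in the first variant and its average over $V_t$ in the second. Put $\mathrm{Cov}_T=T^{-1}\sum_{t\le T}\mathrm{cov}_t$.

> **Algorithm 1** Refit, reset and replay
>
> At the start of each period:
> 1. Choose any $\theta\in\Theta$ and any state in $I_\theta$.
> 2. Replay the last $n$ scores under $\theta$, or all scores if fewer are available.
> 3. For $P$ rounds, issue a level, observe the score, and update the state.

## 5 THEORETICAL ANALYSIS

The cost of refitting is described by one constant. Let $g(x)=1-a+ax$. A *chain* consists of $\theta_0,\ldots,\theta_k\in\Theta$, with $k\ge0$, and points $y_1\le\cdots\le y_k\le r$ satisfying $y_i\ge\max\{l_{\theta_{i-1}},l_{\theta_i}\}$. Define
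$$c(\Theta)=(1-a)\inf_{\rm chains}\ \prod_{i=1}^k g\!\left(\frac{f_{\theta_{i-1}}(y_i)}{f_{\theta_i}(y_i)}\right).\tag{4}$$
An endpoint moves at a speed proportional to $1/f_\theta$, so a factor below one corresponds to a handover from a faster tracker to a slower one. All proofs are in Appendix A.

**Theorem 1** (Coverage under arbitrary refitting)**.** *For either variant, every realized run, and every window $W$ of at most $n$ consecutive rounds,*
$$\sum_{t\in W}\mathrm{cov}_t\ \ge\ c(\Theta)\,\#\{t\in W:S_t\le r\}-\frac D\eta.\tag{5}$$
*Consequently, if $\beta_T$ is the fraction of the first $T$ scores that exceed $r$,*
$$\mathrm{Cov}_T\ \ge\ c(\Theta)(1-\beta_T)-\frac D\eta\left(\frac1n+\frac1T\right).\tag{6}$$

Eq. 6 separates the cost of refitting, the limited reach of the estimates, and the finite replay length. The period $P$ does not appear.

For the converse, let $C^*(\Theta)$ be the infimum of $\liminf_T\mathrm{Cov}_T$ over all refit rules and all sequences with $S_t\le r$. Limits of $C^*$ are taken as $\eta P\to0$ and $\eta n\to\infty$, that is, under frequent refitting and long replay. Theorem 1 gives $\liminf C^*(\Theta)\ge c(\Theta)$.

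**Theorem 2** (Staircase sequences)**.** *Suppose $\max_k l_{\theta_k}<y^*\le r$ and $f_{\theta_0}(y^*)<\cdots<f_{\theta_K}(y^*)$. For either variant and any reset states,*
$$\limsup C^*(\Theta)\le(1-a)\prod_{k=1}^K g\!\left(\frac{f_{\theta_{k-1}}(y^*)}{f_{\theta_k}(y^*)}\right).\tag{7}$$

The sequences in the proof repeatedly drop and then recover in steps. The refit rule chooses $k$ as a nondecreasing function of the last observed score. Theorems 1 and 2 match whenever the infimum in Eq. 4 is approached by chains of this form.

**Corollary 1** (Logarithmic cost)**.** *Suppose there is a positive function $f_*$ such that each $f_\theta/f_*$ is nondecreasing on $[l_\theta,r]$, with values in $[1,\rho]$. Then*
$$c(\Theta)\ge(1-a)\rho^{-a}\ge1-a(1+\log\rho).$$

Running the trackers at target $a/(1+\log\rho)$ therefore restores a constant of at least $1-a$ in Eq. 6. The next two results show that $(1-a)\rho^{-a}$ cannot be improved.

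**Corollary 2** (Affine recalibrators)**.** *In Eq. 1, let $\Theta=[s_0,s_1]\times[b_0,b_1]$. Suppose $\varphi$ is positive, continuous, log-concave and nonincreasing on $[0,\infty)$. Put $\rho=\max_\theta f_\theta(r)/f_{s_0,b_0}(r)$. Then*
$$(1-a)(\rho s_1/s_0)^{-a}\le c(\Theta)\le\liminf C^*(\Theta)\le\limsup C^*(\Theta)\le(1-a)\rho^{-a}.$$
*If $s_0=s_1$, or if $x\varphi(x)$ is nonincreasing for $x\ge z(q_{\rm in})$, then*
$$\lim C^*(\Theta)=c(\Theta)=(1-a)\rho^{-a}.$$

**Corollary 3** (Learning rates)**.** *For rate multipliers $\gamma_1<\cdots<\gamma_K$,*
$$\lim C^*(\Theta)=c(\Theta)=(1-a)\prod_{k=1}^{K-1}\left(1-a+a\frac{\gamma_k}{\gamma_{k+1}}\right).\tag{8}$$
*For $\gamma\in[1,\rho]$, both quantities equal $(1-a)\rho^{-a}$.*

Taking $P=1$ and $n=\infty$ includes the rule that always selects the narrowest of $K$ guarded trackers. The lower bound thus also applies to any weighted average of their endpoints, with arbitrary data-dependent weights.

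The guard and the factor $\sigma_t$ multiplying the bias in Eq. 1 both serve a purpose.

**Proposition 1** (Two failures of replay)**.** *Fix any $n$, and reset to the nominal level $1-a\in(q_{\rm in},q_{\max})$.*

*(i) If $1/a$ is an integer, $P=1$ and $\eta$ is small, the unguarded hard tracker can miss every score under a family of shifts smaller than $\eta$ with $c(\Theta)=1-a$.*

*(ii) Suppose the recalibrated quantiles are $m_t+\sigma_tz(\tau)+b$, with $b\in[0,\varepsilon]$. For every $\varepsilon>0$ and all sufficiently small $\eta P$, both the guarded and dithered variants can miss every residual.*

*In both constructions, every observation is within reach of every recalibration.*

**Remark 1** (Scope)**.** *The guarded and unguarded trackers differ only when the score lies between two levels at most $\eta$ apart. If this has probability at most $L\eta$ in each round, Eq. 6 holds in expectation for the unguarded tracker with an additional loss $L\eta$. Theorem 2 concerns the worst refit rule; we do not claim that BaCR's pinball refit attains it. For scale refits with inner boundary at the median, Corollary 2 leaves a factor $(s_1/s_0)^a$ unresolved. Finally, Eq. 6 is useful when $\eta n\gg D$, which requires longer replay than BaCR's default of $\eta n=1.08$.*

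## 6 EXAMPLES

The following numbers are evaluations of the formulas above.

**Gaussian Scale Refitting.** Take $a=0.05$, $q_{\max}=0.99$, $b=0$ and $s\in[1,e^{1/2}]$, the range of BaCR's default scale target. Then $\rho\approx3.36$. With $q_{\rm in}=1/2$, the limiting worst-case coverage of the upper endpoint lies between $0.872$ and $0.895$. With $q_{\rm in}=0.85$, it equals $0.95\rho^{-0.05}\approx0.894$. Refitting over this modest range can thus double the miss rate, but cannot triple it.

**Learning-rate Selection.** Table 1 compares Corollary 3 with the union bound. Its last row has the ratios of the grid used by Gibbs & Candès (2024).

Table 1: Limiting coverage under arbitrary selection, with $a=0.1$.

| Rate multipliers | Union bound | Exact worst case |
|---|---|---|
| $[1,2]$ | 0 | 0.840 |
| $\{1,2,\ldots,10\}$ | 0 | 0.740 |
| $[1,10]$ | 0 | 0.715 |
| $\{1,2,4,\ldots,128\}$ | 0.2 | 0.629 |

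## 7 CONCLUSION

Long replay does not recover nominal coverage under arbitrary refitting, but it limits the loss. Under monotone density ratios, the optimal guarantee is $(1-a)\rho^{-a}$, whatever the dimension of the recalibrator or the frequency of its updates. For the affine families studied here, a one-step guard, a bias in units of the predicted spread, and a logarithmic correction of the target together remove the cost of refitting.

## A THEORETICAL ANALYSIS

**Comparison of Trackers.** Interpolate a soft update by
$$\xi(\lambda)=\operatorname{med}\{\xi-a\lambda,\ U,\ \xi+(1-a)\lambda\},\qquad v_\theta(\lambda)=F_\theta^{-1}(\xi(\lambda)).\tag{9}$$
The state $\xi(\lambda)$ is nondecreasing in $\xi$ and 1-Lipschitz in each of $\xi$ and $\lambda$. Applying $m$ updates with the same score gives $\xi(m\eta)$. Define
$$\chi_\theta(\lambda)=\mathbf 1\{v_\theta(\lambda)>S\}+(1-a)\mathbf 1\{v_\theta(\lambda)=S\},\qquad p_\theta=\frac1\eta\int_0^\eta\chi_\theta(\lambda)\,d\lambda.$$

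**Lemma 1** (Hard and soft updates)**.** *Fix $\theta$ and a score $S$.*

*(i) Eqs. 2 and 3 preserve each of the inequalities $x\ge\xi-\eta a$ and $x\le\xi+\eta(1-a)$.*

*(ii) Suppose $S\le r$. A guarded tracker with state $x\ge\xi-\eta a$, or a dithered tracker with state at least $\xi$, has $\mathrm{cov}\ge p_\theta$.*

*Proof.* (i) If the hard tracker covers, then $U\le x$ and $x^+=\max\{x-\eta a,\min I_\theta\}$. The first inequality is preserved because
$$\xi^+\le\max\{\xi-\eta a,U\}\le x\le x^++\eta a.$$
The second is preserved because $\xi^+\ge\max\{\xi-\eta a,\min I_\theta\}$.

If it misses, then $U\ge x$ and $x^+=\min\{x+\eta(1-a),\max I_\theta\}$. The first inequality is preserved because $\xi^+\le\min\{\xi+\eta(1-a),\max I_\theta\}$. The second is preserved because
$$\xi^+\ge\min\{\xi+\eta(1-a),U\}\ge x\ge x^+-\eta(1-a).$$

(ii) If $S<l_\theta$, every level covers. Otherwise $S\in J_\theta$, and $\xi'(\lambda)=1-a-\chi_\theta(\lambda)$ almost everywhere. Hence
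$$p_\theta=\Pi_{[0,1]}\big[1-a+(\xi-U)/\eta\big]=\Pr\{U\le\xi+\eta(V-a)\}.$$
Since $U\in I_\theta$, clipping a level that is at least $U$ leaves it at least $U$. This proves the dithered case. If $p_\theta>0$, then $U<\xi+\eta(1-a)\le x+\eta$, so the guarded tracker covers. □

**A Potential for the Whole Family.** Write $c=c(\Theta)$. Theorem 1 is trivial if $c=0$, so assume $c>0$ and put $M=(1-a)/c$.

For $y\in[l_\theta,r]$, let $u_\theta(y)$ be the supremum of the reciprocal of the product in Eq. 4, taken over chains with $\theta_0=\theta$ and all points at least $y$. Then $u_\theta$ is nonincreasing and $1\le u_\theta\le M$. Prepending $\theta'$ at the point $y$ gives, for $\max\{l_\theta,l_{\theta'}\}\le y\le r$,
$$u_\theta(y)\le g\big(f_{\theta'}(y)/f_\theta(y)\big)\,u_{\theta'}(y).$$
Equivalently,
$$a\left(u_\theta(y)-u_{\theta'}(y)\frac{f_{\theta'}(y)}{f_\theta(y)}\right)\le(1-a)\big(u_{\theta'}(y)-u_\theta(y)\big).\tag{10}$$

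For a finite set $\Theta'\subseteq\Theta$ of soft trackers with endpoints $v_\theta$, define
$$\Phi=\int_{-\infty}^r\max\{u_\theta(y)f_\theta(y):\theta\in\Theta',\ v_\theta\le y\}\,dy,$$
where the maximum of the empty set is zero. Then $0\le\Phi\le MD$, and $\Phi$ is nonincreasing and Lipschitz in each endpoint.

**Lemma 2** (One-step potential bound)**.** *Update all these trackers with the same score $S$. If $S>r$, then $\Phi^+\le\Phi$. If $S\le r$, then*
$$\Phi^+-\Phi\le\eta M\Big(\min_{\theta\in\Theta'}p_\theta-c\Big).$$

*Proof.* If $S>r$, endpoints below $r$ rise and the others remain at least $r$. Thus $\Phi$ cannot increase.

Suppose $S\le r$ and follow Eq. 9. An endpoint below $S$ rises at speed $(1-a)/f_\theta$. An endpoint above $\max\{S,l_\theta\}$ falls at speed $a/f_\theta$. All others are stationary. The potential is Lipschitz in $\lambda$, so it suffices to bound its derivative almost everywhere.

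Exclude the times when a tracker stops, or when a moving endpoint is at $r$, at some $l_\theta$, or at a discontinuity of some $u_\theta$, for $\theta\in\Theta'$. There are countably many such times. Fix any other time, write $\bar u_\theta=u_\theta(v_\theta)$ when $v_\theta\le r$, and advance by a small $h>0$. Rising trackers change the integrand only below $S$, and falling trackers only above $S$.

*Falling trackers.* Order those below $r$ by increasing position, breaking ties by decreasing speed, and move them one at a time. Call $\theta'$ a predecessor of $\theta$ if it comes earlier in this order or has $v_{\theta'}\le S$.

A tracker $\theta$ at $y$ sweeps a strip of length $ah/f_\theta(y)+o(h)$. Each predecessor $\theta'$ already lies below that strip, apart from a portion of length $o(h)$. The move therefore increases $\Phi$ by at most
$$ah\left(u_\theta(y)-u_{\theta'}(y)\frac{f_{\theta'}(y)}{f_\theta(y)}\right)_++o(h)\ \le\ (1-a)h(\bar u_{\theta'}-\bar u_\theta)_++o(h).$$
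Here we used Eq. 10 and $u_{\theta'}(y)\le\bar u_{\theta'}$.

Choose the predecessor with the smallest $\bar u_{\theta'}$. The positive parts are then the successive decreases of a running minimum that never falls below one. Consequently, for any tracker $\theta_0$ with $v_{\theta_0}\le r$, the falling trackers that have $\theta_0$ as a predecessor together contribute at most
$$(1-a)(\bar u_{\theta_0}-1)\tag{11}$$
to $\Phi'$. Put $\chi=\min_{\theta\in\Theta'}\chi_\theta$. There are three cases.

*Case $\chi=0$.* Some tracker is rising. Among those at the lowest position, let $\theta_0$ be a slowest one. A strip of length $(1-a)h/f_{\theta_0}(v_{\theta_0})+o(h)$ is left below every endpoint. On this strip the integrand drops from at least $u_{\theta_0}f_{\theta_0}$ to zero. Rising trackers increase the integrand nowhere, so adding Eq. 11 gives
$$\Phi'\le-(1-a)\bar u_{\theta_0}+(1-a)(\bar u_{\theta_0}-1)=-(1-a).$$

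*Case $\chi=1-a$.* No tracker rises, and some $\theta_0$ is at $S$. Eq. 11 gives $\Phi'\le(1-a)(M-1)$.

*Case $\chi=1$.* Every endpoint exceeds $S$. The first falling tracker, if there is one, contributes at most $aM$. By Eq. 11, the others contribute at most $(1-a)(M-1)$.

In all three cases, $\Phi'\le M\chi-(1-a)=M(\chi-c)$. Integrate over $[0,\eta]$ and use $\int_0^\eta\chi\le\eta\min_\theta p_\theta$. □

**Proof of Theorem 1.** Fix the realized run. Let $t_0$ be the first round of $W$, and let $\Theta'$ be the finite set of recalibrations deployed in $W$. For each $\theta\in\Theta'$, start a comparison soft tracker at $\min I_\theta$ in round $t_0$.

Since $|W|\le n$, the tracker deployed in any round $t\in W$ has processed all of $S_{t_0},\ldots,S_{t-1}$ since its latest reset. It did so under its current recalibration $\theta$, beginning from a state at least $\min I_\theta$. Lemma 1 and the monotonicity of the soft update therefore give $\mathrm{cov}_t\ge\min_{\theta\in\Theta'}p_{\theta,t}$ whenever $S_t\le r$. Summing Lemma 2 yields
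$$-MD\le\Phi_{\rm end}-\Phi_{\rm start}\le\eta M\sum_{t\in W:\,S_t\le r}(\mathrm{cov}_t-c).$$
This proves Eq. 5. Partitioning the first $T$ rounds into at most $T/n+1$ windows proves Eq. 6. □

**Proof of Theorem 2.** Abbreviate $F_{\theta_k}$ and $f_{\theta_k}$ to $F_k$ and $f_k$, and put $A_k(y)=F_k(y^*)-F_k(y)$. On a sufficiently small left neighborhood of $y^*$, the densities are strictly ordered. There, $0<A_0(y)<\cdots<A_K(y)$ for $y<y^*$.

*The staircase.* For small $\omega>0$, set $\lambda_{K+1}=\omega$ and $y_{K+1}=y^*$. For $k=K,\ldots,0$, define
$$\lambda_k=(1-a)\lambda_{k+1}+A_k(y_{k+1}),\qquad A_k(y_k)=a\lambda_k.$$
Then $\lambda_K=(1-a)\omega$, and for $k<K$,
$$\frac{\lambda_k}{\lambda_{k+1}}=g\!\left(\frac{A_k(y_{k+1})}{A_{k+1}(y_{k+1})}\right)<1.$$
Inductively, all $y_k$ lie in the neighborhood when $\omega$ is small. As $\omega\to0$, the ratio $\lambda_0/\omega$ tends to the right side of Eq. 7. The definitions also give
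$$F_k(y_{k+1})-F_k(y_k)=(1-a)(\lambda_{k+1}-\lambda_k)>0.\tag{12}$$

Fix $\varepsilon\in(0,1)$. A continuous-time cycle has score $y_0$ on $[0,\lambda_0)$ and score $y_{k+1}$ on $[\lambda_k,\lambda_{k+1})$, called phase $k$. It ends with a rest of duration $\varepsilon\omega$ at $y^*$.

Start soft tracker $k$ at $y^*$. It falls freely until time $\lambda_k$, because a score $y_j$ with $j\le k$ is presented only when
$$a\lambda<a\lambda_j=A_j(y_j)\le A_k(y_j).$$
It is then at $y_k$. By Eq. 12, it rises throughout phase $k$, lying $(1-a)(\lambda_{k+1}-\lambda)$ below the level of the score. In each later phase $j$, it reaches $y_{j+1}$ by the end, since $f_k\le f_j$. It is therefore back at $y^*$ at time $\omega$.

*Discretization and replay.* Replace each part of duration $d$ by $P\lceil d/(\eta P)\rceil$ rounds, and repeat the cycle. Suppose tracker $k$ starts a cycle at distance $e$ from $F_k(y^*)$. By the Lipschitz properties of Eq. 9, its distance at the start of the rest is at most $e+(K+2)\eta P$. The rest reduces the distance by at least $a\varepsilon\omega$, or to zero.

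If $(K+2)\eta P\le a\varepsilon\omega/2$, the distance after a whole cycle is thus at most $(e-a\varepsilon\omega/2)_+$. It vanishes after a number of cycles bounded independently of $\eta$, $P$ and the reset state. Each cycle has at most $3\omega/\eta$ rounds. Hence, for large $\eta n$ and large $t$, the replayed soft tracker begins the current cycle exactly at $y^*$.

*Coverage.* Choose $\theta_k$ when the last observed score is $y_{k+1}$, and $\theta_0$ otherwise. This deploys $\theta_k$ throughout phase $k$, except possibly in its first period.

By Lemma 1(i), either variant issues a level at most $2\eta$ above the soft tracker with the same reset. That tracker is within $(K+2)\eta P$ of the continuous trajectory. All but $O(P)$ rounds of each phase $k$ are therefore missed, with a constant depending only on $K$. Since a cycle has at least $\omega/\eta$ rounds,
$$\limsup_T\mathrm{Cov}_T\le\lambda_0/\omega+\varepsilon+O(\eta P/\omega).$$
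Let $\eta P\to0$ and $\eta n\to\infty$, and then let $\varepsilon,\omega\to0$. □

**Proof of Corollary 1.** Put $L_\theta=f_\theta/f_*$. For any chain with $k\ge1$,
$$\prod_{i=1}^k\frac{f_{\theta_{i-1}}(y_i)}{f_{\theta_i}(y_i)}=\frac{L_{\theta_0}(y_1)}{L_{\theta_k}(y_k)}\prod_{i=1}^{k-1}\frac{L_{\theta_i}(y_{i+1})}{L_{\theta_i}(y_i)}\ge\frac1\rho.$$
The weighted arithmetic–geometric mean inequality gives $g(x)\ge x^a$, proving the first bound. The second follows from $\rho^{-a}\ge1-a\log\rho$. □

**Proof of Corollary 2.** Let $f_*=f_{s_0,b_0}$. The right derivative $\psi$ of $-\log\varphi$ is nonnegative and nondecreasing on $[0,\infty)$. For $y\in[l_\theta,r]$, put $x=(y-b)/s$ and $x_0=(y-b_0)/s_0$. Then
$$x_0\ge xs/s_0\ge x\ge z(q_{\rm in})\ge0.$$
The right derivative of $\log(f_\theta/f_*)$ is $\psi(x_0)/s_0-\psi(x)/s\ge0$. The ratio is therefore nondecreasing and at most $\rho$. It is at least $s_0/s_1$ because $\varphi(x)\ge\varphi(x_0)$. Corollary 1, after rescaling $f_*$, gives the general lower bound.

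If $x\varphi(x)$ is nonincreasing on the stated range, then $z(q_{\rm in})>0$ and
$$\varphi(x_0)/s_0\le\varphi(xs/s_0)/s_0\le\varphi(x)/s.$$
The ratio is now at least one, which removes the factor $s_1/s_0$.

For the upper bound, suppose $\rho>1$. By connectedness of $\Theta$, there are $\theta_k$ with $f_{\theta_k}(r)/f_*(r)=\rho^{k/K}$ for $k=0,\ldots,K$. Apply Theorem 2 at $y^*=r$ and use $g(\rho^{-1/K})^K\to\rho^{-a}$. If $\rho=1$, apply it with $K=0$. □

**Proof of Corollary 3.** The densities are constant, and
$$g(xx')-g(x)g(x')=a(1-a)(x-1)(x'-1).$$
Splitting a chain step into steps between adjacent rates therefore cannot increase its product. In the resulting walk, the numbers of crossings of an edge in its two directions differ by at most one. Opposite crossings contribute $g(x)g(1/x)\ge1$. Each edge thus contributes at least $g(\gamma_k/\gamma_{k+1})$ in total.

The chain visiting all rates in decreasing order attains this product, and Theorem 2 applies to it. This proves Eq. 8. For $[1,\rho]$, use Corollary 1 with $f_*=1/\rho$, and Theorem 2 with increasingly fine geometric grids. □

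**Proof of Proposition 1.** (i) Let $K=1/a$. For $k=0,\ldots,K-1$, take $F_k^{-1}(x)=x+k\eta a$ on $[q_{\rm in},q_{\max}]$. All densities equal one, so $c(\Theta)=1-a$. Present the constant score $1-a+\eta a/2$. By induction, after $m$ updates tracker $k$ has endpoint
$$1-a+\eta a\,\big((k-m)\bmod K\big).$$
Its state stays within $\eta$ of $1-a$, so no clipping occurs for small $\eta$. Choosing $k\equiv\min\{n,t-1\}\pmod K$ misses in every round $t$.

(ii) Choose an integer $K\ge1/a$, a point $y^*\in(z(1-a),z(q_{\max}))$, and small distinct biases $b_1,\ldots,b_K\in(0,\varepsilon)$. In periods congruent to $k$ modulo $K$, deploy $b_k$ and set
$$\sigma_t=\frac1{1-b_k},\qquad R_t=m_t+\sigma_t\left(y^*-\frac{b_k^2}2\right).$$
These residuals are below the outermost quantile for every $b\ge0$. Under bias $b_j$, the standardized score is
$$\frac{R_t-m_t-b_j}{\sigma_t}=y^*-b_j+\frac{b_j^2}2-\frac{(b_j-b_k)^2}2.$$
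For small biases, all these values lie in $(z(1-a),z(q_{\max}))$. For fixed $j$, they have a unique maximum at $k=j$. Let $w'$ be the level of this maximum, and let $w<w'$ be the largest level among the others.

The soft tracker for $b_j$ is reset below $w$. It rises by at most $\eta P(1-a)$ during a period with $k=j$. In the next $(K-1)P$ rounds, $\xi^+\le\max\{\xi-\eta a,w\}$. Since $(K-1)a\ge1-a$, it returns to a state at most $w$ before the next such period.

It therefore never exceeds $w+\eta P$. By Lemma 1(i), either variant issues a level at most $w+\eta P+2\eta$. For small $\eta P$, this is below $w'$ for every $j$, so every residual is missed. □
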